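# Kernel Memory Networks: Exponential Capacity from a Single Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Iatropoulos, Brea and Gerstner that a kernel memory network stores exponentially many Gaussian patterns with finite basins of attraction. The original derivation uses a normal approximation far in the tail, treats all pairwise distances as independent, and estimates the error function. We replace these steps by one rescaling of a Gaussian integral and one union bound. The proof involves no approximation, and it yields the published bound, prefactor included, together with a strictly larger exponential rate. In a separate analysis, we show that this rate is exact and determine, up to a constant factor, how many neurons the published bound requires.

## 1 Introduction

An attractor network is useful as a memory if it holds many patterns and can recover each of them from a distorted query. Iatropoulos, Brea and Gerstner [9] showed how to build such networks from standard kernel classifiers and interpolators. Their main quantitative theorem [9, Property 7] concerns the $\mathrm{Exp}_\beta$ network with $N$ neurons at zero temperature. It states that, for a tolerated noise variance $\sigma_{\max}^2<1/2$ and for $N\gg1$, the average number of standard Gaussian patterns that can be stored and recalled without errors satisfies

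$$
M_{\max}\;\ge\;B_N(\delta):=\sqrt{2\delta\sqrt{\pi N}}\;e^{N\delta^2/8},
\qquad \delta:=1-2\sigma_{\max}^2 . \tag{1}
$$

The growing prefactor in Eq. 1 seems to call for a precise tail estimate, and for a precise description of when two basins first overlap. Here we show that neither is needed. The normal approximation discards a cubic term in the exponent. An elementary estimate retains this term, which outweighs the entire prefactor.

### 1.1 Our contribution

- We prove Eq. 1 from the formula for the Gaussian density and a union bound. The complete proof is in Sec. 3.1 and uses no cited result and no appendix.
- We make the condition $N\gg1$ precise: Eq. 1 holds whenever $N\delta^3\ge10$, and this becomes false if $10$ is replaced by $1$.
- We obtain the companion bounds of [9] for spherical and bipolar patterns by the same method.

### 1.2 Related work

The only earlier derivation of Eq. 1 that we know is [9, Appendix E.2.3]. We take from it the model, the definition of capacity, and the reduction of recall to pairwise separation.

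Our two ingredients are classical. The tail estimate is the Chernoff bound [6] for a $\chi^2$ variable, usually derived by optimizing a Laplace transform [5, Sec. 2]. We derive it by rescaling, a device also used for Gaussians on lattices [4]. The union bound over pairs comes from the birthday problem, and pairwise separation has been used to prove exponential capacity for other memory models and pattern distributions [8, 10, 13]. Our observation is that these crude tools already give the full bound on the mean in Eq. 1.

The supplementary asymptotic result in Sec. 3.2 uses Poisson approximation for close pairs [1, 12]. Balasubramanian and Shi [2] apply this method to memories on compact manifolds, assuming that no ball of the relevant radius is much more probable than an average one. That assumption fails for Gaussian patterns in high dimension, so we estimate the dependence between pairs directly.

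## 2 Background

Let the patterns $\boldsymbol\xi^1,\dots,\boldsymbol\xi^M\in\mathbb R^N$ be the columns of $\mathbf X$. The $\mathrm{Exp}_\beta$ network with radius $r>0$ has the update rule

$$
\mathbf s\;\mapsto\;\mathbf X\,\mathbf K^\dagger K(\mathbf X,\mathbf s),
\qquad
K(\mathbf x,\mathbf y)=\exp\!\big[-(\|\mathbf x-\mathbf y\|/r)^\beta\big]. \tag{2}
$$

Here $\|\cdot\|$ is the Euclidean norm, $K(\mathbf X,\mathbf s)$ is the vector with entries $K(\boldsymbol\xi^\mu,\mathbf s)$, and $\mathbf K^\dagger$ is the pseudoinverse of the matrix $\mathbf K$ with entries $K(\boldsymbol\xi^\mu,\boldsymbol\xi^\nu)$. Zero temperature is the limit $\beta\to\infty$.

We say that two patterns *overlap* if their distance is at most $2r$. Suppose that no two overlap and that $\|\mathbf s-\boldsymbol\xi^\mu\|<r$. Every other pattern is then farther than $r$ from $\mathbf s$, so $K(\mathbf X,\mathbf s)$ tends to the $\mu$-th unit vector as $\beta\to\infty$. Also $\mathbf K\to\mathbf I_M$, so $\mathbf K$ is eventually invertible and $\mathbf K^\dagger\to\mathbf I_M$. The zero-temperature update therefore sends $\mathbf s$ to $\boldsymbol\xi^\mu$. Thus, in the absence of overlaps, each pattern is recalled in one step from its whole open ball of radius $r$.

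Now draw independent patterns from $\mathcal N(\mathbf 0,\mathbf I_N)$, one at a time. As in [9], the capacity is the average number that can be loaded before the first overlap:

$$
L=\max\{m:\text{no two of }\boldsymbol\xi^1,\dots,\boldsymbol\xi^m\text{ overlap}\},
\qquad M_{\max}=\mathbb E[L]. \tag{3}
$$

We also follow [9] in writing $\sigma_{\max}^2=r^2/N$, so that $2r^2=(1-\delta)N$ with $0<\delta<1$. Appendix A confirms that the network tolerates white noise of this variance.

## 3 Storage capacity for Gaussian patterns

### 3.1 Exponential capacity follows from a rescaling

Let $p$ be the probability that two given patterns overlap.

**One pair.** The vector $(\boldsymbol\xi^1-\boldsymbol\xi^2)/\sqrt2$ has density $\gamma(\mathbf x)=(2\pi)^{-N/2}e^{-\|\mathbf x\|^2/2}$, and the pair overlaps when its squared norm is at most $(1-\delta)N$. Substituting $\mathbf x=\sqrt{1-\delta}\,\mathbf y$ gives

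$$
p=\int_{\|\mathbf x\|^2\le(1-\delta)N}\gamma(\mathbf x)\,d\mathbf x
=(1-\delta)^{N/2}\int_{\|\mathbf y\|^2\le N}e^{\delta\|\mathbf y\|^2/2}\,\gamma(\mathbf y)\,d\mathbf y
\;\le\;\big[(1-\delta)e^{\delta}\big]^{N/2}. \tag{4}
$$

**Many patterns.** Let $t\ge0$ and $k=\lfloor t\rfloor$. If $L\le t$, then two of the first $k+1$ patterns overlap. These patterns form $k(k+1)/2\le t^2$ pairs, so $\mathbb P(L\le t)\le pt^2$. Hence

$$
M_{\max}=\int_0^\infty\mathbb P(L>t)\,dt\;\ge\;\int_0^{1/\sqrt p}(1-pt^2)\,dt=\frac{2}{3\sqrt p}. \tag{5}
$$

**The prefactor.** Since $\log(1-\delta)+\delta\le-\delta^2/2-\delta^3/3$, Eqs. 4 and 5 give $M_{\max}\ge\frac23e^{N\delta^3/12}e^{N\delta^2/8}$. The factor $\frac23e^{N\delta^3/12}$ grows exponentially in $N$, so it eventually exceeds the prefactor in Eq. 1, which grows like $N^{1/4}$. This completes the proof of the following statement.

**Property 1** (Exponential storage capacity). *For every $N\ge1$ and $0<\sigma_{\max}^2<1/2$, the zero-temperature $\mathrm{Exp}_\beta$ network with standard Gaussian patterns satisfies*

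$$
M_{\max}\;\ge\;\tfrac23\big[(1-\delta)e^\delta\big]^{-N/4}\;\ge\;\tfrac23\,e^{N\delta^3/12}\,e^{N\delta^2/8}. \tag{6}
$$

*In particular, for each such $\sigma_{\max}^2$, Eq. 1 holds for all sufficiently large $N$.*

*Remark.* The first bound in Eq. 6 diverges as $\sigma_{\max}^2\to0$ at fixed $N$. It is noted in [9] that the capacity has this behavior and that Eq. 1 does not capture it.

### 3.2 The required number of neurons scales as $\delta^{-3}$

In Property 1, the required network size depends on $\delta$. The next two properties show that this dependence belongs to Eq. 1 itself, so that no proof can remove it.

**Property 2.1** (Explicit range of validity). *For every $N\ge1$ and $0<\delta<1$,*

$$
M_{\max}\;\ge\;\tfrac{\sqrt2}{3}\,e^{N\delta^3/12}\,B_N(\delta). \tag{7}
$$

*In particular, Eq. 1 holds whenever $N\delta^3\ge10$.*

**Property 2.2** (Exact asymptotic capacity). *Let $\delta\in(0,1)$ be fixed or depend on $N$. If $N\delta^2\to\infty$, then*

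$$
M_{\max}=(1+o(1))\,\frac{\sqrt\pi}{2}\,\sqrt{2\delta\sqrt{\pi N}}\;\big[(1-\delta)e^\delta\big]^{-N/4}. \tag{8}
$$

*Remark.* Both properties are proved in Appendix B. For fixed $\delta$, Eq. 8 shows that the first bound in Eq. 6 has the exact exponential rate. For $\delta=N^{-1/3}$, it gives

$$
M_{\max}/B_N(\delta)\;\to\;\tfrac{\sqrt\pi}{2}\,e^{1/12}\approx0.963 .
$$

Eq. 1 is therefore false for large $N$ along the curve $N\delta^3=1$.

## 4 Storage capacity for other pattern distributions

Eq. 5 holds for independent patterns from any common distribution. With $M_{\max}$ still defined by Eq. 3, only the estimate for one pair has to change.

**Property 3.1** (Patterns on the hypersphere). *Let the patterns be uniform on $\mathbb S^{N-1}$, with $N\ge2$ and $\omega=1-2r^2\in(0,1)$. Then*

$$
M_{\max}\ge\tfrac23(1-\omega^2)^{-(N-1)/4}.
$$

**Property 3.2** (Bipolar patterns). *Let the entries of the patterns be independent, equal to $1$ with probability $f$ and to $-1$ otherwise. Put $\tilde f=2f(1-f)$ and suppose that $\theta=r^2/N\in(0,\tilde f)$. Then*

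$$
M_{\max}\ge\tfrac23e^{ND/2},
\qquad
D:=\theta\log\frac{\theta}{\tilde f}+(1-\theta)\log\frac{1-\theta}{1-\tilde f}\;>\;\frac{(\tilde f-\theta)^2}{2\tilde f(1-\tilde f)} .
$$

*Remark.* The proofs are in Appendix C. For fixed parameters, the corresponding bounds in [9, Appendices E.3 and E.4] are constant multiples of

$$
N^{1/4}\exp\!\Big[\frac{N\omega^2}{4}\Big]
\qquad\text{and}\qquad
N^{1/4}\exp\!\Big[\frac{N(\tilde f-\theta)^2}{4\tilde f(1-\tilde f)}\Big].
$$

Our exponential rates are strictly larger, so both bounds follow for large $N$.

## 5 Discussion

**Comparison to the original derivation.** The argument in [9] has five steps:

1. Replace the law of a squared distance by a normal law.
2. Treat the pairwise distances as independent.
3. Equate the number of pairs at the mean capacity with a mean geometric waiting time.
4. Replace $M_{\max}(M_{\max}-1)$ by $M_{\max}^2$.
5. Bound the complementary error function.

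The first four are approximations whose errors are not estimated there. In our proof, Eq. 4 replaces steps 1 and 5, and Eq. 5 replaces steps 2 to 4. Eq. 8 shows the effect of the approximations. Step 1 loses an exponential factor. Step 3 computes a root mean square in place of a mean, and so overestimates by a factor $2/\sqrt\pi$.

**Summary.** The exponential capacity of the $\mathrm{Exp}_\beta$ network rests on two facts. Two Gaussian patterns overlap with an exponentially small probability $p$, and on average at least $2/(3\sqrt p)$ patterns arrive before the first overlap. Each fact takes one line of calculation.

**Future work.** Like Eq. 1, our results take $\beta\to\infty$ with the patterns held fixed. It would be useful to know how fast $\beta$ must grow with $N$ for the same capacity to be reached at positive temperature.

# Appendices

## A Noise robustness

In [9], a variance $\sigma^2$ is tolerated if a pattern perturbed by $\mathcal N(\mathbf 0,\sigma^2\mathbf I_N)$ stays in its ball of radius $r$ with probability at least $1/2$. The value $\sigma_{\max}^2=r^2/N$ is derived there by a normal approximation. We check that our lower bounds do not rely on this approximation, by reproving the known fact that the median of a $\chi^2$ variable lies below its mean [7].

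Let $S\sim\chi^2(N)$. The density of $\log(S/N)$ is proportional to $\exp[\frac N2(y-e^y)]$. For $y>0$, it is larger at $-y$ than at $y$, because $\sinh y>y$. Hence $\mathbb P(S<N)>1/2$, and the variance $r^2/N$ is tolerated for every $N$.

The exact largest tolerated variance $\sigma_*^2$ is thus at least $r^2/N$. If $\sigma_*^2<1/2$, then $\delta_*=1-2\sigma_*^2$ lies in $(0,\delta]$. The lower bounds in Eqs. 6 and 7 increase with $\delta$, so Properties 1 and 2.1 also hold with $\sigma_*^2$ in place of $\sigma_{\max}^2$.

## B The required number of neurons

Throughout this appendix, $a=N/2$, $u=1-\delta$ and $q=(ue^\delta)^a$. From Sec. 3.1,

$$
p\le q\le e^{-N\delta^2/4-N\delta^3/6}.
$$

### B.1 Explicit range of validity

**Proof of Property 2.1.** Half of a $\chi^2(N)$ variable has density $t^{a-1}e^{-t}/\Gamma(a)$. Substituting $t=uae^{-y}$, we obtain

$$
p=\frac1{\Gamma(a)}\int_0^{ua}t^{a-1}e^{-t}\,dt
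=q\,\frac{(a/e)^a}{\Gamma(a)}\int_0^\infty\exp\!\big[-ay+ua(1-e^{-y})\big]\,dy .
$$

Since $y-y^2/2\le1-e^{-y}\le y$, the last integrand lies between $e^{-a\delta y}(1-ay^2/2)$ and $e^{-a\delta y}$. Integrating these bounds gives

$$
\Big(1-\frac{2}{N\delta^2}\Big)\frac{c_a\,q}{\delta}\;\le\;p\;\le\;\frac{c_a\,q}{\delta},
\qquad c_a=\frac{(a/e)^a}{\Gamma(a+1)} . \tag{9}
$$

Stirling's inequality [11] states that $e^{-1/(12a)}<c_a\sqrt{2\pi a}<1$ for all $a>0$. Therefore $p\le q/(\delta\sqrt{\pi N})$, and inserting this in Eq. 5 yields Eq. 7. The final claim follows from $e^{10/12}>2.3>3/\sqrt2$. $\square$

### B.2 Exact asymptotic capacity

We use the following case of the Chen–Stein bound [1, Theorem 1]. Let $(A_i)$ be a finite family of events. Suppose that each $i$ has an index set $J_i\ni i$ such that $A_i$ is independent of the family $(A_j)_{j\notin J_i}$. Then

$$
\Big|\mathbb P(\text{no }A_i\text{ occurs})-e^{-\sum_i\mathbb P(A_i)}\Big|
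\le\sum_i\sum_{j\in J_i}\mathbb P(A_i)\mathbb P(A_j)+\sum_i\sum_{j\in J_i\setminus\{i\}}\mathbb P(A_i\cap A_j). \tag{10}
$$

**Proof of Property 2.2.** As $N\delta^2\to\infty$, Eq. 9 and Stirling's inequality give

$$
p=(1+o(1))\,\frac{q}{\delta\sqrt{\pi N}}\to0 . \tag{11}
$$

It therefore suffices to show that $\sqrt p\;\mathbb E[L]\to\sqrt{\pi/2}$.

*Pairs that share a pattern.* Let $p'$ be the probability that $\boldsymbol\xi^1$ overlaps both $\boldsymbol\xi^2$ and $\boldsymbol\xi^3$. Put $\mathbf g=(\boldsymbol\xi^1-\boldsymbol\xi^2)/\sqrt2$ and $\mathbf g'=(\boldsymbol\xi^1-\boldsymbol\xi^3)/\sqrt2$. The vectors $(\mathbf g+\mathbf g')/\sqrt3$ and $\mathbf g-\mathbf g'$ are independent and standard Gaussian. Denote their squared norms by $S$ and $S'$. If both overlaps occur, then

$$
3S+S'=2\|\mathbf g\|^2+2\|\mathbf g'\|^2\le4uN .
$$

For $\lambda>0$ we have $\mathbb E[e^{-\lambda S}]=(1+2\lambda)^{-a}$, so Markov's inequality gives

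$$
p'\le e^{4\lambda uN}\big[(1+6\lambda)(1+2\lambda)\big]^{-a}.
$$

Set $s=\delta/u$, so that $1+s=1/u$ and $s/(1+s)=\delta$, and choose $\lambda=3s/16$. Then

$$
\frac{p'}{q^{3/2}}
\le\left[\frac{1+\frac32s+\frac{27}{64}s^2}{(1+s)^{3/2}}\right]^{-a}
\le\Big[1+\tfrac{3}{64}\delta^2\Big]^{-a}
\le e^{-N\delta^2/64}.
$$

The second inequality uses $(1+s)^{3/2}\le1+\frac32s+\frac38s^2$ and $s^2/(1+s)^{3/2}\ge\delta^2$. The third uses $\log(1+x)\ge2x/3$ for $0\le x\le1/2$. By Eq. 11,

$$
\frac{p'}{p^{3/2}}\le(1+o(1))\,(\pi N\delta^2)^{3/4}\,e^{-N\delta^2/64}\to0 . \tag{12}
$$

*The distribution of $L$.* Fix $t>0$ and let $m=\lfloor t/\sqrt p\rfloor+1$. Apply Eq. 10 to the overlap events of the $\binom m2$ pairs among the first $m$ patterns, taking for $J_i$ the pairs that share a pattern with pair $i$. The right-hand side is at most $m^3(p^2+p')$, which tends to zero by Eqs. 11 and 12. Since $\binom m2p\to t^2/2$,

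$$
\mathbb P(\sqrt p\,L>t)=\mathbb P(L\ge m)\to e^{-t^2/2}. \tag{13}
$$

*The mean of $L$.* Let $m_1=\lfloor1/\sqrt p\rfloor+1\le2/\sqrt p$. By Eq. 13 and $e^{-1/2}<2/3$, a block of $m_1$ patterns is free of overlaps with probability at most $2/3$ once $N$ is large. The event $\sqrt p\,L>t$ requires each of the first $\lfloor t/2\rfloor$ disjoint blocks to be free of overlaps. The blocks are independent, so

$$
\mathbb P(\sqrt p\,L>t)\le(2/3)^{\lfloor t/2\rfloor}\qquad\text{for all }t>0 .
$$

Dominated convergence now gives $\sqrt p\;\mathbb E[L]\to\int_0^\infty e^{-t^2/2}\,dt=\sqrt{\pi/2}$. $\square$

## C Other pattern distributions

The two estimates below are a standard bound for spherical caps (compare [3]) and the binomial Chernoff bound [6]. We derive both in the manner of Eq. 4.

### C.1 Patterns on the hypersphere

**Proof of Property 3.1.** Two unit vectors overlap when their inner product is at least $\omega$. The inner product has density $C_N(1-t^2)^{(N-3)/2}$ on $(-1,1)$, where $C_N$ is a normalizing constant. For $t\in(\omega,1)$, substitute $1-t^2=(1-\omega^2)(1-y^2)$ with $y\in(0,1)$. Since $t^2-y^2=\omega^2(1-y^2)\ge0$, we have $y/t\le1$, and so

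$$
p=(1-\omega^2)^{(N-1)/2}\int_0^1\frac yt\;C_N(1-y^2)^{(N-3)/2}\,dy\;\le\;(1-\omega^2)^{(N-1)/2}.
$$

The claim follows from Eq. 5. $\square$

### C.2 Bipolar patterns

**Proof of Property 3.2.** The Hamming distance between two patterns is $\mathrm{Binomial}(N,\tilde f)$, and they overlap when it is at most $r^2=\theta N$. At the value $k$, the ratio of the $\mathrm{Binomial}(N,\tilde f)$ probability to the $\mathrm{Binomial}(N,\theta)$ probability is

$$
\Big(\frac{\tilde f}{\theta}\Big)^{k}\Big(\frac{1-\tilde f}{1-\theta}\Big)^{N-k}.
$$

This expression increases with $k$ and equals $e^{-ND}$ at $k=\theta N$. Summing the probabilities over $k\le\theta N$ gives $p\le e^{-ND}$, and Eq. 5 gives the capacity bound. Finally, $\tilde f\le1/2$, so $t(1-t)$ is strictly increasing on $[\theta,\tilde f]$ and

$$
D=\int_\theta^{\tilde f}\frac{t-\theta}{t(1-t)}\,dt\;>\;\frac{(\tilde f-\theta)^2}{2\tilde f(1-\tilde f)} . \qquad\square
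$$
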